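# A CONVERGENCE THEORY FOR DAVIDON'S OPTIMALLY CONDITIONED UPDATE IN EUCLIDEAN AND RIEMANNIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidon's optimally conditioned choice of the Broyden parameter is unbounded in both directions, which places it outside the standard convergence theory of the Broyden class. This paper proves that the resulting method, with Wolfe steps and any positive definite initial matrix, converges R-linearly on every strongly convex $C^2$ function on $\mathbb R^n$. The convergence is Q-superlinear if the Hessian is locally Hölder continuous and the unit step is tried first. The same conclusions hold in the Riemannian Broyden family when the search curves stay in a compact set of strong retraction-convexity and the vector transport satisfies a torsion condition. Isometry and locking alone are insufficient: with a transport that is smooth except at one point, a Wolfe run fails on $\|x\|^2/2$ in $\mathbb R^3$. For geodesic steps and parallel transport on self-concordant functions, a global nonasymptotic superlinear bound is derived that depends only logarithmically on the initial matrix and contains no curvature term. The analysis rests on an exact description of the Broyden updates that never increase the logarithmic trace-norm distance to the Hessian.

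**Key words.** Riemannian optimization, quasi-Newton methods, Broyden class, optimal conditioning, superlinear convergence, vector transport

**AMS subject classifications.** 65K05, 90C48, 90C53

## 1. Introduction

The Broyden class of quasi-Newton updates has one free parameter $\phi$, with $\phi=0$ giving BFGS and $\phi=1$ giving DFP. In 1975, Davidon [7] proposed to choose $\phi$ so as to minimize the condition number of $B_k^{-1}B_{k+1}$. Under exact line searches the choice does not affect the iterates [8], but under Wolfe line searches it can decide whether they converge.

On strongly convex functions, convergence was proved by Powell [17] for $\phi=0$, by Byrd, Nocedal, and Yuan [6] for $\phi\in[0,1-\delta]$, and by Zhang and Tewarson [21] for negative values that stay away from the singular update. Byrd, Liu, and Nocedal [4] studied which negative values preserve superlinear convergence. The upper restriction is real, since Liu et al. [16] have shown that DFP can fail on a strongly convex function with a Hölder continuous Hessian. These results do not cover Davidon's parameter. It exceeds $1$ whenever the approximation underestimates the curvature along the step, and it is bounded neither above nor below. Schnabel [20] examined its restriction to $[0,1]$. We know of no published proof of global or superlinear convergence for the unrestricted choice with inexact line searches.

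On Riemannian manifolds, BFGS was analyzed by Ring and Wirth [18], and the whole Broyden class was generalized by Huang, Gallivan, and Absil [13], using an isometric vector transport that satisfies a locking condition. Their convergence theorem covers $\phi\in[0,1-\delta]$. In their comparison of parameters, however, the fewest iterations were taken by Davidon's choice [13, Table 1], and they left the selection of $\phi$ as an open problem. The later paper [12] weakened the requirements on the transport for a cautious BFGS method.

This paper gives a convergence theory for Davidon's parameter as it is used in [13], that is, in the ordinary Broyden update and without the projections that also appear in [7]. There are four results.

1. We determine exactly which Broyden updates never increase the distance $\sum_i|\log\lambda_i(A^{-1}B)|$ to any positive definite $A$ consistent with the secant data (Theorem 3.1). Davidon's update is one of them, with a quantitative margin.

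2. Every method with such a margin converges R-linearly on strongly convex $C^2$ functions on $\mathbb R^n$. It converges Q-superlinearly if the Hessian is locally Hölder continuous and the unit step is tried first. On a manifold the same holds when the search curves stay in a compact set of strong retraction-convexity, provided that the transport is *semisymmetric* or the gradients are eventually below a threshold independent of $B_0$ (Theorem 4.1).

3. For geodesic steps and parallel transport on an $L$-self-concordant function with initial gap $\Delta$, with the unit step tried first, the gap after $k$ iterations is at most $(CW/k)^k\Delta$ (Theorem 4.2). Here $n$ is the dimension and
$$W=1+\sum_i|\log\lambda_i(\operatorname{Hess}f(x_0)^{-1}B_0)|+n^2L^2\Delta .$$

4. The hypotheses of [13] alone do not guarantee convergence for Davidon's parameter with general Wolfe steps, even for $f(x)=\|x\|^2/2$ on $\mathbb R^3$ (Theorem 6.1). The transport in this example is nonsmooth at one point, as [13] allows.

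Bounds of the form $(\mathrm{const}/k)^k$ are known for Euclidean BFGS [14, 15]. The closest one, due to Jin and Mokhtari [15], assumes strong self-concordance. Its constant grows linearly with the large eigenvalues of $B_0$ and cubically with a large initial gap. Our constant is logarithmic in those eigenvalues and linear in the gap, at the price of the factor $n^2$. It requires only ordinary self-concordance, in the Riemannian form of Hirai, Nieuwboer, and Walter [10].

Several ingredients come from earlier work. Fletcher [9] showed that, for $\phi\in[0,1]$, each eigenvalue of $A^{-1}B$ moves toward $1$. Theorem 3.1 identifies what survives outside that interval. The distance is one of the invariant Finsler distances studied in [3], and it replaces the trace–determinant function of Byrd and Nocedal [5]. Following a moving average Hessian, and extracting a rate by the arithmetic–geometric mean inequality, are techniques of Rodomanov and Nesterov [19].

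Section 2 states the method, and section 3 analyzes a single update. Section 4 contains the convergence theorems. Section 5 gives examples of semisymmetric transports, section 6 constructs the counterexample, and section 7 concludes.

## 2. The RBroyden family with Davidon's parameter

Let $\mathcal M$ be a Riemannian manifold of dimension $n$ with metric $\langle\cdot,\cdot\rangle$, and write $u^\flat=\langle u,\cdot\rangle$. Let $R$ be a smooth retraction [1], with differential $\mathcal T_{R_\xi}=\mathrm DR_x(\xi)$. By a *transport* we mean a continuous family of linear isometries $\mathcal T_\xi:\mathrm T_x\mathcal M\to \mathrm T_{R_x(\xi)}\mathcal M$ such that
$$\|\mathcal T_\xi-\mathcal T_{R_\xi}\|=O(\|\xi\|),\qquad \mathcal T_\xi\xi=\beta(\xi)\mathcal T_{R_\xi}\xi,\quad \beta(\xi)=\frac{\|\xi\|}{\|\mathcal T_{R_\xi}\xi\|}. \tag{2.1}$$
These are the requirements of [13], the second being the locking condition. Estimates as $\xi\to0$ are understood to be uniform for $x$ in compact sets. We set $\beta(0)=1$, and we assume that $R$ and $\mathcal T$ are defined wherever they are used.

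**Algorithm 1** (RBroyden family [13]). Choose $x_0$, a symmetric positive definite operator $B_0$ on $\mathrm T_{x_0}\mathcal M$, and $0<c_1<\frac12<c_2<1$. While $g_k=\operatorname{grad}f(x_k)\ne0$, repeat the following steps.

1. Set $\xi_k=-\alpha_kB_k^{-1}g_k$, where $\alpha_k>0$ is such that $h_k(\tau)=f(R_{x_k}(\tau\xi_k))$ satisfies the Wolfe conditions
$$h_k(1)\le h_k(0)+c_1h_k'(0),\qquad h_k'(1)\ge c_2h_k'(0). \tag{2.2}$$
2. Set $x_{k+1}=R_{x_k}(\xi_k)$, $\mathcal T_k=\mathcal T_{\xi_k}$, $\beta_k=\beta(\xi_k)$, and
$$s_k=\mathcal T_k\xi_k,\qquad y_k=\beta_k^{-1}g_{k+1}-\mathcal T_kg_k .$$
3. With $(B,s,y,\phi)=(\mathcal T_kB_k\mathcal T_k^{-1},s_k,y_k,\phi_k)$, let $B_{k+1}$ be
$$B_+=B-\frac{Bs(Bs)^\flat}{\langle s,Bs\rangle}+\frac{yy^\flat}{\langle s,y\rangle}+\phi\langle s,Bs\rangle vv^\flat,\qquad v=\frac{y}{\langle s,y\rangle}-\frac{Bs}{\langle s,Bs\rangle}. \tag{2.3}$$

We say that *the unit step is tried first* if $\alpha_k=1$ whenever that value satisfies (2.2). Put $t_k=h_k'(1)/h_k'(0)\le c_2$. Isometry and locking give
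$$b_k:=\langle s_k,y_k\rangle=h_k'(1)-h_k'(0)=(1-t_k)|h_k'(0)|>0. \tag{2.4}$$

An update is described by the scalars
$$b=\langle s,y\rangle,\quad a=\frac{\langle y,B^{-1}y\rangle}{b},\quad c=\frac{\langle s,Bs\rangle}{b},\quad \mu=ac-1\ge0,\quad m=1+\phi\mu .$$
The operator $B_+$ is positive definite exactly when $m>0$, as (3.2) below shows, and we always require this. If $\mu=0$, then $v=0$ and $\phi$ is irrelevant. Davidon's choice [7], [13, section 7.4] is
$$(\phi,m)=\begin{cases}\left(\dfrac{a-1}{ac-1},\ a\right)&\text{if }a+c\le2ac,\\[2mm] \left(\dfrac1{1-c},\ \dfrac{c(a-1)}{1-c}\right)&\text{otherwise.}\end{cases} \tag{2.5}$$
The second branch is the symmetric rank-one update. For $\mu>0$ the two branches agree on their common boundary.

**Definition 2.1.** *Put*
$$\sigma_-=\log m+|\log c|,\qquad \sigma_+=\log\frac{ac}m+|\log a|,\qquad \rho=\log\frac{a+c}2 .$$
*An update has* margin $\nu\in(0,1]$ *if* $\min\{\sigma_-,\sigma_+\}\ge\nu\rho$.

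Since $a+c-2=\langle y-Bs,B^{-1}(y-Bs)\rangle/b$, the number $\rho$ is nonnegative and measures the secant residual. Lemma 2.1 shows that the definition covers Davidon's update and also Hoshino's [11], for which $\phi=1/(1+c)$ and $m=c(1+a)/(1+c)$.

**Lemma 2.1.** *The updates of Davidon and Hoshino have margin $1$.*

*Proof.* Both rules are invariant under $(a,c,m)\mapsto(c,a,ac/m)$, which exchanges $\sigma_-$ and $\sigma_+$. It therefore suffices to prove $m\max\{c,1/c\}\ge(a+c)/2$.

In the first branch of (2.5), $mc=ac\ge(a+c)/2$. In the second branch $c\neq1$. If $c<1$, then $ac\ge1$ gives $m/c=(a-1)/(1-c)\ge a\ge(a+c)/2$. If $c>1$, then $a<c/(2c-1)$, and so
$$mc=\frac{c^2(1-a)}{c-1}>\frac{c^2}{2c-1}=\frac12\Big(\frac c{2c-1}+c\Big)>\frac{a+c}2 .$$

For Hoshino's rule, $m/c\ge(1+a)/2$ if $c\le1$, and $mc\ge c(1+a)/2$ if $c\ge1$. Each bound is at least $(a+c)/2$. ∎

## 3. Analysis of one update

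In this section the tangent space is identified with $\mathbb R^n$. For symmetric positive definite $A$ and $B$, define
$$d(B,A)=\sum_{i=1}^n|\log\lambda_i(A^{-1}B)| .$$
The update commutes with changes of variables $(B,s,y)\mapsto(F^TBF,F^{-1}s,F^Ty)$ and is unaffected by a common scaling of $s$ and $y$. These operations preserve $a$, $c$, $m$, and $d$. Since $b>0$, there exist matrices $A\succ0$ with $As=y$. Given one, we may assume that $A=I$ and $s=y=e_1$. Then
$$B=\begin{pmatrix}c&u^T\\u&S+uu^T/c\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&S_m\end{pmatrix},\qquad S_m=S+\frac\phi c\,uu^T, \tag{3.1}$$
with $S\succ0$. Block inversion and the rank-one update formulas give
$$B^{-1}e_1=\begin{pmatrix}a\\-S^{-1}u/c\end{pmatrix},\quad u^TS^{-1}u=c\mu,\quad \det S_m=m\det S,\quad S_m^{-1}u=\frac{S^{-1}u}m. \tag{3.2}$$

**Theorem 3.1.** *Let $B\succ0$, $b>0$, and $m>0$. The inequality $d(B_+,A)\le d(B,A)$ holds for every $A\succ0$ with $As=y$ if and only if $\sigma_-\ge0$ and $\sigma_+\ge0$, or equivalently*
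$$\min\{1,1/c\}^2\le\frac{\det B_+}{\det B}\le\max\{1,a\}^2. \tag{3.3}$$
*In that case*
$$d(B_+,A)\le d(B,A)-\tfrac13\min\{\sigma_-,\sigma_+\}. \tag{3.4}$$

*Proof.* The two forms of the condition are equivalent because $\det B_+/\det B=m/c$.

Assume that $\sigma_\pm\ge0$. Use the normalization (3.1) and write $d(X)=d(X,I)$. For a subspace $V$, let $X_V$ be the compression of $X$ to $V$, with $\det X_{\{0\}}=1$. By eigenvalue interlacing,
$$d(X)=2P(X)-\log\det X,\qquad P(X):=\sum_i\max\{0,\log\lambda_i(X)\}=\max_V\log\det X_V. \tag{3.5}$$
For $V\subset e_1^\perp$ we have $\det B_V\ge\det S_V$ and $\det B_{V\oplus\mathbb Re_1}=c\det S_V$. Hence $P(B)\ge P(S)+\max\{0,\log c\}$. Since $\det B=c\det S$, this proves the first of the inequalities
$$d(B)\ge d(S)+|\log c|,\qquad d(B)\ge d(S+uu^T/c)+|\log a|. \tag{3.6}$$
The second is the first applied to $B^{-1}$, whose leading entry is $a$ and whose corresponding Schur complement is $(S+uu^T/c)^{-1}$. If $\mu=0$, then $S_m=S$ and (3.4) follows.

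Let $\mu>0$ and regard $m$ as a variable. For each $V$, the function $m\mapsto\det(S_m)_V$ is affine and positive on $(0,\infty)$, so both of its coefficients are nonnegative. Its logarithm is therefore a convex function of $\log m$ with slope in $[0,1]$. By (3.2) and (3.5),
$$\psi(\log m):=d(B)-d(S_m)$$
is concave and $1$-Lipschitz. By (3.6), $\psi(0)\ge|\log c|$ and $\psi(\log ac)\ge|\log a|$.

The Lipschitz property gives $\psi(\log m)\ge\sigma_-$ for $m\le1$, and $\psi(\log m)\ge\sigma_+$ for $m\ge ac$. In the remaining case $m=(ac)^r$ with $0<r<1$, and concavity gives
$$\psi(\log m)\ge Q:=(1-r)|\log c|+r|\log a| .$$
Since $r(1-r)\log(ac)\le Q$, we have
$$(1-r)\sigma_-+r\sigma_+=Q+2r(1-r)\log(ac)\le3Q .$$
This proves (3.4).

For necessity we may assume $\mu>0$, since otherwise $\sigma_\pm\ge0$. Up to the operations above, a triple $(B,s,y)$ is determined by $(a,c)$, as one sees by reducing $B$ to $I$ and $b$ to $1$. Thus, for every $\lambda>0$, there are coordinates in which $s=y=e_1$ and
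$$B=\begin{pmatrix}c&\sqrt{c\mu\lambda}\\\sqrt{c\mu\lambda}&ac\lambda\end{pmatrix}\oplus I,\qquad B_+=\operatorname{diag}(1,m\lambda)\oplus I .$$
Take $A=I$ in these coordinates. The eigenvalues of the $2\times2$ block of $B$ are asymptotic to $c$ and $\lambda$ as $\lambda\to0$, and to $ac\lambda$ and $1/a$ as $\lambda\to\infty$. So $d(B,A)-d(B_+,A)$ tends to $\sigma_-$ and to $\sigma_+$, respectively. ∎

Theorem 3.1 limits the total secant residual along a run. Lemma 3.1 is used to show that an iteration with a small residual reduces $g^TB^{-1}g$. This replaces the usual estimate of the angle between the search direction and the gradient.

**Lemma 3.1.** *Let $s=-\alpha B^{-1}g$ with $\alpha>0$, let $g_+=g+y$, and let $t=s^Tg_+/s^Tg$. Then $\alpha=(1-t)c$ and*
$$B_+^{-1}g_+=\frac{-ts+(B^{-1}y-as)/m}{1-t},\qquad \frac{g_+^TB_+^{-1}g_+}{g^TB^{-1}g}=ct^2+\frac\mu m. \tag{3.7}$$
*If $\sigma_-\ge0$, then also*
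$$\max\{c,1/c\}\le2e^\rho,\qquad \frac{(c-1)^2}c\le2\rho e^\rho,\qquad \frac\mu m\le4\rho e^{3\rho}. \tag{3.8}$$

*Proof.* In the normalization (3.1), $s^Tg=-c/\alpha=-1/(1-t)$. Hence $\alpha=(1-t)c$ and
$$g=-\frac{(1,u/c)}{1-t},\qquad g_+=-\frac{(t,u/c)}{1-t},\qquad g^TB^{-1}g=\frac1{(1-t)^2c}.$$
Now (3.7) follows from (3.2). The first two bounds in (3.8) follow from $c+1/c\le c+a=2e^\rho$. For the third, use $\mu\le e^{2\rho}-1\le2\rho e^{2\rho}$ and $1/m\le\max\{c,1/c\}$. ∎

## 4. Global convergence analysis

### 4.1. Basic assumptions and definitions

Throughout this section, $f$ is $C^2$ and every update has a fixed margin $\nu$. We consider infinite runs; for a run that terminates, the estimates hold up to termination. Put
$$\vartheta=\max\{c_2,1-2c_1\}\in(\tfrac12,1),\qquad \bar\tau=\frac2{1-c_2}.$$
The letter $C$ denotes positive constants that depend only on $c_1$, $c_2$, and $\nu$ and may change from line to line. For positive numbers or positive definite operators, $X\approx_\varepsilon Y$ means $e^{-\varepsilon}Y\preceq X\preceq e^\varepsilon Y$.

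The first convergence theorem uses the following counterpart of [13, Assumptions 3.2 and 3.3].

**Assumption 4.1.** *There are a compact set $\Omega$ and a constant $a_0>0$ with the following properties. The curves $R_{x_k}([0,1]\xi_k)$ lie in $\Omega$, and $\frac{d^2}{d\tau^2}f(R_x(\tau\xi))\ge a_0\|\xi\|^2$ whenever $\tau\ge0$ and $R_x([0,\tau]\xi)\subset\Omega$.*

**Definition 4.1.** *The transport is* semisymmetric *if there is a smooth vector field $\theta$ such that*
$$\beta(\xi)^{-1}\mathcal T_\xi v=\mathcal T_{R_\xi}\big(v+\langle\theta,\xi\rangle v-\langle\theta,v\rangle\xi\big)+O(\|\xi\|^2\|v\|). \tag{4.1}$$

The name is the classical one for a connection whose torsion at $(u,v)$ lies in the span of $u$ and $v$. Condition (4.1) imposes this on the connection induced by $\beta^{-1}\mathcal T$. In the Euclidean setting it holds with $\theta=0$.

Both convergence theorems are obtained by comparing $B_k$ with a slowly varying sequence of reference operators.

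**Definition 4.2.** *Operators $G_k\succ0$ on $\mathrm T_{x_k}\mathcal M$ form a* reference sequence with errors $\varepsilon_k\ge0$ *if the following hold for each $k$.*

(i) *We have $\beta_k\approx_{\varepsilon_k}1$, and there is $A_k\succ0$ with*
$$A_k\xi_k=\mathcal T_k^{-1}y_k,\qquad A_k\approx_{\varepsilon_k}G_k,\qquad A_k\approx_{\varepsilon_k}\mathcal T_k^{-1}G_{k+1}\mathcal T_k .$$

(ii) *We have $h_k''(\tau)\approx_{\varepsilon_k}b_k$ on $[0,1]$, and also on $[0,\bar\tau]$ if $\varepsilon_k\le1$.*

For such a sequence, write
$$\gamma_k=\langle g_k,B_k^{-1}g_k\rangle,\qquad N_k^2=\langle g_k,G_k^{-1}g_k\rangle,\qquad E_k=d(B_0,G_0)+2n\sum_{j<k}\varepsilon_j .$$

### 4.2. Preliminary lemmas

Lemma 4.1 gives the linear rate for arbitrary Wolfe steps.

**Lemma 4.1.** *For every reference sequence,*
$$d(B_k,G_k)+\frac\nu3\sum_{j<k}\rho_j\le E_k, \tag{4.2}$$
$$\gamma_{k+1}\le\vartheta e^{C(\rho_k+\varepsilon_k)}\gamma_k,\qquad N_k^2\le\vartheta^ke^{CE_k}N_0^2. \tag{4.3}$$

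*Proof.* By the minimax principle, $A\approx_\varepsilon A'$ implies $|d(B,A)-d(B,A')|\le n\varepsilon$. The operator $\mathcal T_k^{-1}B_{k+1}\mathcal T_k$ is the update of $B_k$ with the pair $(\xi_k,A_k\xi_k)$. Theorem 3.1 therefore gives
$$d(B_{k+1},G_{k+1})\le d(B_k,G_k)-\nu\rho_k/3+2n\varepsilon_k,$$
and (4.2) follows by summation.

Definition 4.2(ii) and the first Wolfe condition give
$$\tfrac12e^{-\varepsilon_k}b_k\le h_k(1)-h_k(0)-h_k'(0)\le(1-c_1)|h_k'(0)| .$$
By (2.4), $1-t_k\le2(1-c_1)e^{\varepsilon_k}$. Together with $t_k\le c_2$ and $\vartheta>\frac12$, this yields
$$|t_k|\le\vartheta+2(e^{\varepsilon_k}-1)\le\vartheta e^{4\varepsilon_k}.$$
Since $g_{k+1}=\beta_k(\mathcal T_kg_k+y_k)$, Lemma 3.1 gives, with the scalars of iteration $k$,
$$\frac{\gamma_{k+1}}{\gamma_k}=\beta_k^2\Big(ct_k^2+\frac\mu m\Big)\le e^{10\varepsilon_k}\Big(c\vartheta^2+\frac\mu m\Big). \tag{4.4}$$
By (3.8), the last factor tends uniformly to $\vartheta^2<\vartheta$ as $\rho_k\to0$, and it never exceeds $6e^{4\rho_k}$. It is therefore at most $\vartheta e^{C\rho_k}$, which proves the first bound in (4.3). The second follows from the first, from (4.2), and from $N_k^2\approx_{d(B_k,G_k)}\gamma_k$. ∎

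Lemma 4.2 gives the superlinear rate.

**Lemma 4.2.** *Suppose that the unit step is tried first. For every reference sequence and every $k\ge1$,*
$$N_k^2\le(CE_k/k)^ke^{CE_k}N_0^2. \tag{4.5}$$
*If $\sum_k\varepsilon_k<\infty$, then $\alpha_k=1$ for all large $k$, and $N_{k+1}/N_k\to0$.*

*Proof.* Suppose that $\rho_k+\varepsilon_k$ is small. Then $c$ is close to $1$ by (3.8). The unit step corresponds to $\tau_1=1/\alpha_k=1/((1-t_k)c)\le\bar\tau$, and $\tau_1b_k/|h_k'(0)|=1/c$. By Definition 4.2(ii),
$$\frac{h_k'(\tau_1)}{h_k'(0)}=1-\frac rc,\qquad \frac{h_k(\tau_1)-h_k(0)}{\tau_1h_k'(0)}=1-\frac{r'}{2c},\qquad r,r'\approx_{\varepsilon_k}1 .$$
These ratios tend to $0$ and $\frac12$ as $\rho_k+\varepsilon_k\to0$. Hence there is $\bar\varepsilon>0$, depending only on $c_1$ and $c_2$, such that $\rho_k+\varepsilon_k\le\bar\varepsilon$ makes the unit step acceptable and so forces $\alpha_k=1$.

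In that case $ct_k^2=(c-1)^2/c$, and (3.8) and (4.4) give
$$\gamma_{k+1}/\gamma_k\le C(\rho_k+\varepsilon_k)e^{C(\rho_k+\varepsilon_k)}. \tag{4.6}$$
If $\rho_k+\varepsilon_k>\bar\varepsilon$, then (4.6) follows from (4.3). Since $\sum_{j<k}(\rho_j+\varepsilon_j)\le CE_k$, multiplying these bounds and applying the arithmetic–geometric mean inequality gives (4.5).

If $E_k$ is bounded, then $\rho_k+\varepsilon_k\to0$ and $d(B_k,G_k)$ is bounded. The remaining claims follow from this and (4.6). ∎

Lemma 4.3 constructs a reference sequence. In the semisymmetric case the Hessian must be corrected by terms involving the gradient.

**Lemma 4.3.** *Suppose that Assumption 4.1 holds. Then $\xi_k\to0$ and $\|\xi_k\|\le2\|g_k\|/a_0$. Moreover, there are numbers $\omega_k\to0$, with $\omega_k=O(\|\xi_k\|^p)$ if $\operatorname{Hess}f$ is locally Hölder continuous with exponent $p\in(0,1]$, for which the following hold.*

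(a) *If the transport is semisymmetric, then a tail of the run has a reference sequence with $\varepsilon_k=O(\omega_k)$.*

(b) *For any transport there is $C_\Omega$, depending only on $f,\Omega,R,\mathcal T$, with the following property. If $\limsup\|g_k\|<1/C_\Omega$, then a tail of the run has a reference sequence with $\varepsilon_k\le C_\Omega(\|g_k\|+\omega_k)$.*

*In both cases $G_k$ and $G_k^{-1}$ are bounded.*

*Proof.* Convexity and (2.2) give
$$\tfrac12a_0\|\xi_k\|^2\le|h_k'(0)|\le\big(f(x_k)-f(x_{k+1})\big)/c_1 .$$
Since $f$ is bounded on $\Omega$ and $|h_k'(0)|\le\|g_k\|\|\xi_k\|$, the first two claims follow.

Let $Q(x)$ be the Hessian of $f\circ R_x$ at $0$, so that $Q\succeq a_0I$ on $\Omega$. Second derivatives of $f\circ R$ are uniformly continuous on compact sets. Hence there are $\omega_k\ge\|\xi_k\|$ with the stated properties such that, for $0\le\tau\le\bar\tau$,
$$\mathcal T_{R_{\xi_k}}^*g_{k+1}=g_k+Q(x_k)\xi_k+O(\omega_k\|\xi_k\|),\qquad h_k''(\tau)=\langle\xi_k,Q(x_k)\xi_k\rangle\big(1+O(\omega_k)\big). \tag{4.7}$$
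As $b_k=\int_0^1h_k''$, this gives Definition 4.2(ii) with error $O(\omega_k)$. Also $\beta_k=1+O(\|\xi_k\|)$.

(a) By (4.1) and (4.7), with $\theta$ evaluated at $x_k$,
$$\mathcal T_k^{-1}y_k=Q(x_k)\xi_k+\langle\theta,\xi_k\rangle g_k-\langle g_k,\xi_k\rangle\theta+O(\omega_k\|\xi_k\|).$$
With $g=\operatorname{grad}f$ and a constant $\kappa>2\max_\Omega\|\theta\|^2/a_0$, define
$$G=Q+g\theta^\flat+\theta g^\flat+\kappa gg^\flat,\qquad G_k=G(x_k).$$
Since $2\langle g,v\rangle\langle\theta,v\rangle+\kappa\langle g,v\rangle^2\ge-\langle\theta,v\rangle^2/\kappa$, we have $G\succeq\frac12a_0I$ on $\Omega$. By (2.4),
$$|\langle g_k,\xi_k\rangle|\le b_k/(1-c_2)=O(\|\xi_k\|^2).$$
Therefore $r_k:=\mathcal T_k^{-1}y_k-G_k\xi_k=O(\omega_k\|\xi_k\|)$. The symmetric operator
$$A_k=G_k+\frac{r_k\xi_k^\flat+\xi_kr_k^\flat}{\|\xi_k\|^2}-\frac{\langle r_k,\xi_k\rangle\,\xi_k\xi_k^\flat}{\|\xi_k\|^4}$$
satisfies $A_k\xi_k=\mathcal T_k^{-1}y_k$ and $\|A_k-G_k\|\le3\|r_k\|/\|\xi_k\|$.

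The field $G$ is continuous, and it is locally Hölder continuous when $\operatorname{Hess}f$ is. In charts, $\mathcal T_k=I+O(\|\xi_k\|)$. After enlarging $\omega_k$ if necessary, we thus have $\|\mathcal T_k^{-1}G_{k+1}\mathcal T_k-G_k\|=O(\omega_k)$. This gives Definition 4.2(i) for large $k$.

(b) Take $G=Q$. By (2.1) and (4.7), $r_k=O((\|g_k\|+\omega_k)\|\xi_k\|)$, with a constant that depends only on $f,\Omega,R,\mathcal T$. The same construction applies once $3\|r_k\|/\|\xi_k\|\le a_0/2$. ∎

### 4.3. Main convergence results

By Lemma 2.1, the following theorems apply to Davidon's parameter with $\nu=1$.

**Theorem 4.1.** *Let $f$ be $C^2$, let Assumption 4.1 hold, and let every update have margin $\nu$. Suppose that either*

(a) *the transport is semisymmetric, or*

(b) *$\limsup\|g_k\|<\bar g$, where $\bar g>0$ is a threshold that depends on $f,\Omega,R,\mathcal T,c_1,c_2,\nu$ but not on $x_0$ or $B_0$.*

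*Then $x_k$ converges to a nondegenerate local minimizer $x^*$, and*
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,x^*)^{1/k}\le\sqrt\vartheta .$$
*If, in addition, $\operatorname{Hess}f$ is locally Hölder continuous and the unit step is tried first, then $B_k$ and $B_k^{-1}$ are bounded, $\alpha_k=1$ for large $k$, and the convergence is Q-superlinear.*

*Proof.* Discard finitely many iterations and apply Lemma 4.3. In case (b), $\limsup E_k/k\le2nC_\Omega\bar g$. For small $\bar g$, (4.3) then gives $g_k\to0$. Thus $\varepsilon_k\to0$ in both cases, so $E_k=o(k)$, and (4.3) gives $\limsup\|g_k\|^{1/k}\le\sqrt\vartheta$.

Since $\operatorname{dist}(x_k,x_{k+1})=O(\|\xi_k\|)=O(\|g_k\|)$, the iterates converge at the stated rate to a critical point $x^*\in\Omega$. At a critical point, $\operatorname{Hess}f(x^*)=Q(x^*)\succ0$.

Under Hölder continuity, $\varepsilon_k$ decays geometrically. Hence (4.2) bounds $B_k$ and $B_k^{-1}$, and Lemma 4.2 applies. Near $x^*$, the quantities $N_k$ and $\operatorname{dist}(x_k,x^*)$ are comparable, which completes the proof. ∎

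**Corollary 4.1.** *Let $f$ be a strongly convex $C^2$ function on $\mathbb R^n$. For every $x_0$ and $B_0\succ0$, the Euclidean Broyden method with Davidon's parameter and Wolfe steps converges R-linearly to the minimizer. The convergence is Q-superlinear if $\nabla^2f$ is locally Hölder continuous and the unit step is tried first.*

*Proof.* Take $R_x(\xi)=x+\xi$ and $\mathcal T=I$, and let $\Omega$ be the initial sublevel set, which is compact and convex. ∎

*Remark 4.1.* Superlinear convergence can fail without a margin. The rule $\det B_+=\det B$ satisfies (3.3). Apply it with unit steps to $\|x\|^2/2$ on $\mathbb R^2$, starting from $B_0=\operatorname{diag}(1,\lambda)$ and $x_0=(1,\sqrt\lambda)$. For $\lambda\ne1$ close to $1$, the step satisfies (2.2). It reproduces the initial configuration up to an orthogonal map and a scaling of $x$ by $|\lambda-1|/\sqrt{\lambda(1+\lambda)}$, so the convergence is only linear.

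For the nonasymptotic result, write $\|v\|_x^2=\langle v,\operatorname{Hess}f(x)v\rangle$. Following [10], call a $C^3$ function with positive definite Hessian *$L$-self-concordant*, where $L>0$, if
$$|\langle v,(\nabla_u\operatorname{Hess}f)v\rangle|\le2L\|u\|_x\|v\|_x^2\qquad\text{for all }x,u,v. \tag{4.8}$$

**Theorem 4.2.** *Let $\mathcal M$ be complete and connected, let $R$ be the exponential map, and let $\mathcal T$ be parallel transport. Let $f:\mathcal M\to\mathbb R$ be $L$-self-concordant with $f^*=\inf f>-\infty$, and let every update have margin $\nu$. Put*
$$\Delta=f(x_0)-f^*,\qquad W=1+d(B_0,\operatorname{Hess}f(x_0))+n^2L^2\Delta .$$
*Then $f(x_k)-f^*\le\vartheta^ke^{CW}\Delta$ for all $k$. If the unit step is tried first, then also*
$$f(x_k)-f^*\le(CW/k)^k\Delta\qquad(k\ge1).$$
*The constant $C$ depends only on $c_1$, $c_2$, and $\nu$.*

*Proof.* *Step 1: the reference sequence.* Take $G_k=\operatorname{Hess}f(x_k)$. Let $G(\tau)$ be the Hessian at $\operatorname{Exp}_{x_k}(\tau\xi_k)$, pulled back by parallel transport, and put
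$$A_k=\int_0^1G(\tau)\,d\tau,\qquad p=\sqrt{h_k''},\qquad \ell_k=\int_0^1p .$$
Then $\beta_k=1$ and $A_k\xi_k=\mathcal T_k^{-1}y_k$. By (4.8), any two values of $G$ on $[0,1]$ are related by $\approx_{2L\ell_k}$, and $|(1/p)'|\le L$.

Choose $\tau_0\in[0,1]$ with $p(\tau_0)=\ell_k$. Then $|p(\tau_0)/p(\tau)-1|\le\bar\tau L\ell_k$ on $[0,\bar\tau]$. If $\bar\tau L\ell_k\le\frac12$, any two values of $h_k''$ on that interval are therefore related by $\approx_{8\bar\tau L\ell_k}$. Thus Definition 4.2 holds with $\varepsilon_k=8\bar\tau L\ell_k$.

*Step 2: the length of a step.* Put $r(\tau)=\int_\tau^1p$ and $\Delta_k=f(x_k)-f(x_{k+1})$. Since $|(\log p)'|\le Lp$,
$$(1-\tau)p(\tau)\ge\int_\tau^1p(\tau')e^{-L\int_\tau^{\tau'}p}\,d\tau'=\frac{1-e^{-Lr(\tau)}}L\ge\frac{r(\tau)}{1+L\ell_k}.$$
Multiplying by $p$, integrating, and using (2.2), we obtain
$$\frac{\ell_k^2}{2(1+L\ell_k)}\le h_k(1)-h_k(0)-h_k'(0)\le\frac{\Delta_k}{c_1}.$$
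Hence $\ell_k\le C(\sqrt{\Delta_k}+L\Delta_k)$. As $\sum_k\Delta_k\le\Delta$, it follows that
$$E_k\le CW+CnL\sum_{j<k}\sqrt{\Delta_j}\le C(W+\sqrt{kW}). \tag{4.9}$$
Inserting this in (4.3) gives
$$N_k^2\le\vartheta^{k/2}e^{CW}N_0^2. \tag{4.10}$$

*Step 3: function values.* This step is the standard one-dimensional self-concordance argument. Let $h$ be the restriction of $f$ to a geodesic from $x_k$ with $h''(0)=1$. Then $|h'(0)|\le N_k$ and $h''(\tau)\ge(1+L\tau)^{-2}$ for $\tau\ge0$, while $h''(\tau)\le4$ for $0\le\tau\le1/(2L)$.

If $LN_k\le\frac12$, then $h'(\tau)\ge-N_k+\tau/(1+L\tau)\ge0$ for $\tau\ge2N_k$. Every point of $\mathcal M$ lies on such a geodesic, so
$$f(x_k)-f^*\le2N_k^2\qquad\text{if }LN_k\le\tfrac12. \tag{4.11}$$
At $x_0$, take the geodesic with $h'(0)=-N_0$ and let $\tau=\min\{N_0/4,1/(2L)\}$. Then $\Delta\ge N_0\tau-2\tau^2\ge N_0\tau/2$, whence $N_0^2\le16W\Delta$.

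*Step 4: conclusion.* Since $L^2\Delta\le W$, (4.10) and Step 3 give an integer $k_1\in[W,CW]$ such that
$$LN_k\le\tfrac12,\qquad f(x_k)-f^*\le\vartheta^{k/4}\Delta\qquad(k\ge k_1).$$
Consequently $\sum_j\sqrt{\Delta_j}\le\sqrt{k_1\Delta}+C\sqrt\Delta$, and the first inequality in (4.9) yields $E_k\le CW$ for all $k$.

For $k\ge k_1$, the two claims now follow from (4.3), (4.5), and (4.11). In the second, the factor $e^{CW}\le e^{Ck}$ is absorbed into the constant. For $k<k_1$, both follow from $f(x_k)\le f(x_0)$ after enlarging $C$. ∎

Theorem 4.2 applies, for instance, to the Karcher mean of positive definite matrices. The squared distance on that manifold is self-concordant [10, Theorem 1.4], and (4.8) is preserved under sums. The bound counts iterations and not the evaluations made inside the line search.

## 5. Ensuring semisymmetry

Let $\mathcal P_\xi$ denote parallel transport along $\tau\mapsto R_x(\tau\xi)$, $0\le\tau\le1$. Recall that $R$ is of second order if these curves have zero initial acceleration.

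**Proposition 5.1.** *A transport is semisymmetric in each of the following cases:*

(i) *$R$ is of second order and $\mathcal T_\xi=\mathcal P_\xi+O(\|\xi\|^2)$;*

(ii) *$\mathcal T$ is smooth and $n=2$.*

*Proof.* (i) In normal coordinates at $x$, we have $R_x(\xi)=\xi+O(\|\xi\|^3)$. Both $\mathcal T_{R_\xi}$ and $\mathcal P_\xi$ are then $I+O(\|\xi\|^2)$, and $\beta=1+O(\|\xi\|^2)$. Thus (4.1) holds with $\theta=0$.

(ii) The map $\xi\mapsto\beta(\xi)^{-1}\xi=\mathcal T_\xi^{-1}\mathcal T_{R_\xi}\xi$ is smooth. In a local frame its first component vanishes where $\xi^1=0$, so $\beta^{-1}$ is smooth by Hadamard's lemma. Hence
$$\beta(\xi)^{-1}\mathcal T_{R_\xi}^{-1}\mathcal T_\xi v=v+\Gamma_x(\xi,v)+O(\|\xi\|^2\|v\|),$$
where $\Gamma_x$ is bilinear and smooth in $x$. Locking gives $\Gamma_x(\xi,\xi)=0$. In dimension two, every alternating bilinear map of this type has the form $\langle\theta,\xi\rangle v-\langle\theta,v\rangle\xi$ for a unique $\theta$. ∎

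Case (i) does not require computing parallel transport. On a submanifold of a Euclidean space, metric projection is a second-order retraction [2]. Orthogonal projection from $\mathrm T_x\mathcal M$ to $\mathrm T_{R_x(\xi)}\mathcal M$ equals $\mathcal P_\xi+O(\|\xi\|^2)$, because a parallel field has a normal derivative. The same estimate holds for its isometric polar factor. Locking can then be enforced by the direct rotation of [13, section 4.1], whose angle is $O(\|\xi\|^2)$ here. Wherever these operations are defined, they produce a semisymmetric transport.

## 6. Failure under isometry and locking alone

In the following example the hypotheses of [13, Theorem 3.1] on $f$, $R$, and $\mathcal T$ hold, so every Wolfe run with $\phi_k\in[0,1-\delta]$ converges to the minimizer.

**Theorem 6.1.** *Let $\mathcal M=\mathbb R^3$, $R_x(\xi)=x+\xi$, and $f(x)=\|x\|^2/2$. There are a transport satisfying (2.1), smooth except at one point of $\mathrm T\mathcal M$, and a run of Algorithm 1 with Davidon's parameter that converges to a nonzero point. Its steps satisfy (2.2) for all $0<c_1<\frac12<c_2<1$.*

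*Proof.* *Step 1: controls.* At each iteration we choose $t\in[0,\frac12]$ and $w\in\mathbb R$. Write $g=x$, $H=B^{-1}$, and $\gamma=g^THg$. Take the step
$$s=-\alpha Hg,\qquad\alpha=(1-t)\gamma/\|Hg\|^2 .$$
Then $h'(1)=th'(0)$ and $h(1)-h(0)=\frac12(1+t)h'(0)$, so (2.2) holds.

Let $\mathcal T$ be the rotation about $s$ through the angle $w\|s\|/\|g\|$. After $\mathcal T^{-1}$ is applied to the new data, the iteration sends $(g,H)$ to $(g+y,H_+)$. Here $H_+$ is Davidon's update for $(s,y)$, and, for fixed $w$,
$$y=\mathcal T^{-1}(g+s)-g=s+w\frac g{\|g\|}\times s+O\Big(\frac{\|s\|^2}{\|g\|}\Big).$$
This rule commutes with rotations, so it suffices to study its iterates.

*Step 2: a limit system.* Use a positively oriented orthonormal basis with $e_3=g/\|g\|$, and put $\epsilon=\sqrt\gamma/\|g\|$. Define the *state*
$$Z=\begin{pmatrix}K&z\\z^T&1\end{pmatrix}\succ0$$
to be the Gram matrix of $e_1,e_2,g/\sqrt\gamma$ with respect to $H$. We consider only states with $z\ne0$.

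With $\Sigma=\operatorname{diag}(1,1,\epsilon)$ we have $H=\Sigma Z\Sigma$. Let $J$ be the planar rotation by $\pi/2$. The change of variables that turns $H$ into $Z$ gives
$$\frac{\Sigma g}{\sqrt\gamma}=e_3,\qquad \frac{\Sigma^{-1}s}{\sqrt\gamma}=-\alpha(z,1),\qquad \frac{\Sigma y}{\sqrt\gamma}=-\alpha\big((I+wJ)z,0\big)+O(\epsilon),$$
where $\alpha=(1-t)/(\|z\|^2+\epsilon^2)$. Also $\|s\|$ and $\|y\|$ are $O(\epsilon\|g\|)$, so the next basis can be obtained by a direct rotation of size $O(\epsilon)$.

At $\epsilon=0$ we have $b>0$. We also have $\mu>0$, because the rescaled $y$ is not parallel to $e_3$. Davidon's update is continuous at such data. Hence $Z_+$ and $\epsilon_+/\epsilon$ extend continuously to $\epsilon=0$ as functions of $(Z,\epsilon,t,w)$, and there $\epsilon_+/\epsilon=\sqrt{\gamma_+/\gamma}$.

By invariance under changes of variables, a sequence of steps at $\epsilon=0$ has the following description, in which a bar denotes the first two components. The vector $g$ has third component $1$, and
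$$q=\overline{Hg},\qquad c=\gamma/\|q\|^2,\qquad s=-(1-t)cHg,\qquad y=\big((I+wJ)\bar s,0\big).$$
The state consists of the leading $2\times2$ block $K$ of $H$ and $z=q/\sqrt\gamma$. Let $\Lambda=(H^{-1})_{33}$. A Schur complement identity, (2.3), and (3.7) give
$$\gamma-1/\Lambda=q^TK^{-1}q,\qquad\Lambda_+=\Lambda+(\phi-1)/\gamma, \tag{6.1}$$
$$\gamma_+=(ct^2+\mu/m)\gamma,\qquad q_+=\frac{-t\bar s+(K\bar y-a\bar s)/m}{1-t}. \tag{6.2}$$

Let $\mathcal Z$ be the circle of states with $K=I$ and $\|z\|^2=\frac12$. These states are equivalent under planar rotations, and they have $c=\Lambda\gamma=2$. We construct a cycle of the limit system that starts on $\mathcal Z$ with $\gamma=1$ and returns to $\mathcal Z$ with $\gamma<1/16$.

*Step 3: growth steps.* Fix a state with $c>\frac12$, take $t=\frac12$, and let $w\to\infty$. Then $s$ and $b$ are fixed, while $a$ has order $w^2$. The first branch of (2.5) applies, with $\phi\to1/c$, $\mu/m\to c$, and $Hy/a\to0$. By (6.1) and (6.2),
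$$\gamma_+\to\tfrac54c\gamma,\qquad\Lambda_+\to\Lambda+\frac{1/c-1}\gamma,\qquad q_+\to\tfrac32cq,\qquad c_+\to\tfrac59. \tag{6.3}$$
The inverse form of this branch [13, (7.1) and (7.6)] is
$$H_+=H-\frac{Hyy^TH}{ab}+\frac{ss^T}b+\frac{a(c-1)}{\mu b}\Big(s-\frac{Hy}a\Big)\Big(s-\frac{Hy}a\Big)^T.$$
The direction of $\bar y$ becomes orthogonal to $q$. Hence the leading block of the first two terms tends to $qq^T/(q^TK^{-1}q)$, and (6.1) gives
$$K_+\to\Big(2+\frac1{c(\Lambda\gamma-1)}\Big)\frac{qq^T}{\|q\|^2}. \tag{6.4}$$

Iterate the limiting scalar recursion (6.3) from $\mathcal Z$. After the first step $c=5/9$. Each further step multiplies $\gamma$ by $25/36$ and replaces $\Lambda\gamma$ by $\frac{25}{36}(\Lambda\gamma+\frac45)$. Thus $\gamma\to0$ and $\Lambda\gamma\to20/11$, and the coefficient in (6.4) tends to $21/5$.

Choose a large number $j$ of growth steps, and then choose $w_1,\dots,w_{j-1}$ successively large. As $w_j\to\infty$, the data after step $j$ have a limit in which
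$$c=\tfrac59,\qquad K=\kappa\,qq^T/\|q\|^2 .$$
In this limit, $\gamma>0$ is as small as we wish, and $(\Lambda\gamma,\kappa)$ is as close as we wish to $(20/11,21/5)$. Limits in the next step refer to $w_j\to\infty$.

*Step 4: two closing steps.* First take $w=t=0$, and mark the resulting quantities with a prime. In this step $a\to\kappa$, so the limit of $\mu$ is close to $4/3$. By (6.1) and (6.2),
$$\Lambda'-\frac1{\gamma'}=\frac{\Lambda\gamma-1-1/\mu}\gamma. \tag{6.5}$$
Since $\frac{20}{11}-1-\frac34=\frac3{44}>0$, we may arrange that the limit of (6.5) exceeds $32$. In particular, $q'\ne0$ for large $w_j$, by (6.1).

The vector $q'=(K\bar s-a\bar s)/m$ is orthogonal to $\bar s$ and tends to $0$, whereas $\gamma'$ and $\Lambda'$ have finite positive limits. The secant equation gives $K'\bar s=\bar s$. Therefore $q'$ is an eigenvector of $K'$.

Now take a second step with $w=0$. Its scalars $a',c',\mu',m',\phi'$ do not depend on $t$, and $a'$ is the eigenvalue of $K'$ belonging to $q'$. By (6.1),
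$$\frac1{a'c'}=1-\frac1{\Lambda'\gamma'},$$
so $\mu'$ has a finite positive limit. Since $c'=\gamma'/\|q'\|^2\to\infty$, the second branch of (2.5) applies, with $\phi'\to0$ and $m'\to1$.

In this branch the inverse update adds $(s-Hy)(s-Hy)^T/((1-a)b)$ to $H$. It changes the eigenvalue $a'$ of $K'$ to $1$ and preserves the other eigenvalue, so $K''=I$. By (6.2),
$$q''=tc'q',\qquad c''=1+\frac{\mu'}{c'm't^2}.$$
Choose
$$t=\sqrt{\mu'/(c'm')}. \tag{6.6}$$
Then $c''=2$, so the state is back on $\mathcal Z$. Fix $w_j$ so large that $0<t<\frac12$ and $\Lambda''=\Lambda'+(\phi'-1)/\gamma'>32$. Then $\gamma''=2/\Lambda''<1/16$.

*Step 5: return to $\epsilon>0$.* Keep all these controls fixed, except that the last $t$ is given by (6.6), regarded as a continuous function of the current state. The exact return to $\mathcal Z$ used only open conditions: $q\ne0$ at every step, the second branch in the last step, and $0<t<\frac12$ in (6.6). Hence the limit cycle maps a compact neighborhood $\mathcal K$ of $\mathcal Z$ into $\mathcal Z$, and it multiplies $\sqrt\gamma$ by less than $1/4$.

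By Step 2 and compactness, there are $\epsilon_0>0$ and $C'$ such that, for $Z\in\mathcal K$ and $0<\epsilon\le\epsilon_0$, the actual cycle has three properties:

- it ends in $\mathcal K$;
- it multiplies $\epsilon$ by at most $\frac12$;
- the sum of $\|s\|/\|g\|$ over the cycle is at most $C'\epsilon$.

Start on $\mathcal Z$ with $\epsilon$ small, and repeat the cycle indefinitely. The resulting run has $\sum_k\|\xi_k\|/\|x_k\|<\frac12$. Since $\|x_k\|$ decreases, $x_k$ converges to a point $x_\infty$, and $\|x_\infty\|\ge\|x_0\|/2$.

*Step 6: the transport.* The points $(x_k,\xi_k)$ are distinct, because $f(x_k)$ is strictly decreasing, and they accumulate only at $(x_\infty,0)$. Choose smooth functions $\chi_k$ with values in $[0,1]$ and $\chi_k(x_k,\xi_k)=1$, supported in disjoint balls about these points with radii less than $\|\xi_k\|/2$. Let $w^{(k)}$ be the control used at iteration $k$. Define $\mathcal T_\xi$ at $x$ to be the rotation about $\xi$ through the angle
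$$\|\xi\|\sum_k\frac{w^{(k)}}{\|x_k\|}\chi_k(x,\xi).$$
The $w^{(k)}$ take finitely many values, so the sum is bounded. It is smooth except at $(x_\infty,0)$. Thus $\mathcal T$ is continuous and isometric, $\|\mathcal T_\xi^{\pm1}-I\|=O(\|\xi\|)$, and $\mathcal T_\xi\xi=\xi$. This transport generates the run just constructed. ∎

## 7. Conclusion

Davidon's update can move individual eigenvalues of the approximation away from those of the Hessian, but it never increases the sum of their logarithmic errors. This property yields global convergence on strongly convex $C^2$ problems with Wolfe steps, and superlinear convergence with a Hölder continuous Hessian when the unit step is tried first. On manifolds, semisymmetric transports preserve these conclusions under Assumption 4.1, while isometry and locking alone do not.

Two questions remain open. First, the counterexample uses a transport that is nonsmooth at one point. For smooth transports that are not semisymmetric, such as left translation on $\mathrm{SO}(3)$ with the exponential retraction, we have proved only the small-gradient statement of Theorem 4.1(b). Second, the counterexample uses Wolfe steps that are not selected by trying the unit step first, and we do not know whether that rule prevents the failure.
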